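\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Zp}{\mathcal{Z}_+}
\DeclareMathOperator{\Lip}{Lip}

\title{A Short Proof of Stability for Persistent Cross Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Persistent cross entropy is a directed comparison of two persistence diagrams.
Yeom and Jung, who introduced it, proved that its entropy excess is locally
stable in the $1$-Wasserstein distance when both diagrams vary. We give a short
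proof that applies one elementary matching inequality twice. Centering the test
function at its mean on the perturbed diagram removes the need to compare
normalized persistence weights. The resulting bound holds for perturbations of
every size, and its coefficients depend only on the unperturbed diagrams. It
contains both the joint stability theorem and the quadratic Wasserstein bound
of Yeom and Jung. The same argument gives joint stability of the unexplained
mass.
\end{abstract}

% ============================================================
\section{Introduction}
\label{sec:introduction}
% ============================================================
A persistence diagram lists the scales at which the homology classes of a
filtration are born and die~\citep{edelsbrunner2002}. Diagrams change little
under small perturbations of the filtering function~\citep{cohen2007}, and one
wants the quantities computed from them to inherit this stability.

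For weighted sums over a diagram, stability is usually proved one matched pair
of points at a time. This is the approach for persistence
images~\citep{adams2017} and for more general linear
representations~\citep{divol2019}. When the weights are normalized, moving one
point can change all of them. \citet[Lemma~3.9]{atienza2020} bound this change
in their study of persistent entropy~\citep{chintakunta2015}. Normalized
silhouettes raise the same issue and have recently been treated by
\citet{kim2026} and \citet{souto2026}.

\citet{yeom2026} introduced persistent cross entropy, which involves both kinds
of weighting. Its entropy excess is
$$
\Delta H_X^Y=\frac{1}{2\tau^2}\,\E_{u\sim p_X}\bigl[\delta_X^Y(u)^2\bigr],
$$
where $p_X$ is normalized persistence on a diagram $D_X$, and $\delta_X^Y$ is
a difference of weighted sums over $D_Y$ and $D_X$. Their main stability
result, Theorem~3 of that paper, controls $\Delta H_X^Y$ when $(D_X,D_Y)$ is
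replaced by a nearby pair $(D_{X'},D_{Y'})$. Their proof, the only earlier one
we know, estimates the $\ell^1$ distance between the normalized weights, splits
each matched pair of weights into a common part and a remainder, and treats
matches to the diagonal separately. It then bounds three auxiliary quantities
uniformly over a neighborhood, because they depend on the perturbed diagrams.

Our proof needs none of these steps. To compare the means of a function $F$
under $p_X$ and $p_{X'}$, we subtract $m=\E_{p_{X'}}[F]$. If $\ell_u$ is the
persistence of $u$ and $T$ is the total persistence of $D_X$, then
$$
T\bigl(\E_{p_X}[F]-\E_{p_{X'}}[F]\bigr)
=
\sum_{u\in D_X}\ell_u\bigl(F(u)-m\bigr)
-
\sum_{u\in D_{X'}}\ell_u\bigl(F(u)-m\bigr),
$$
since the last sum is zero. The right-hand side is a difference of
\emph{unnormalized} sums. The matching inequality that controls the change in
$\delta_X^Y$ therefore also controls the change in the mean, and no quantity
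attached to the perturbed diagrams enters the constants.

Both ingredients are known. The matching inequality is the product estimate of
\citet[Lemma~1 and Theorem~1]{adams2017}, stated here with the weight bounded
on only one of the two diagrams. Related forms appear in
\citet[Theorem~3.1]{divol2019} and \citet[Lemma~1]{yeom2026}. Centering is a
standard device for ratio estimators and for the Boltzmann--Gibbs
transformations of particle methods~\citep{delmoral2004}. Our contribution is
to observe that the two together give the whole theorem, in a global form. No
cited result is needed in the proofs.

Section~\ref{sec:background} fixes notation, Section~\ref{sec:induced} recalls
the induced probability, and Section~\ref{sec:pce} states the stability
theorems. Section~\ref{sec:examples} explains the form of the bound through two
examples. The main proof occupies Appendices~\ref{app:lemma}
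and~\ref{app:main}.

% ============================================================
\section{Background and Notation}
\label{sec:background}
% ============================================================
\subsection{Diagrams and Matchings}

A point $u=(b_u,\ell_u)$ of the half-plane $\Zp=\mathbb{R}\times[0,\infty)$
records a birth time and a persistence. The \emph{diagonal} is the line
$\ell=0$. By a \emph{diagram} we mean a nonempty finite multiset of
off-diagonal points of $\Zp$. Repeated points count separately, both in sums
and as probability atoms.

A \emph{matching} of diagrams $D$ and $D'$ is a finite list of pairs
$(u_i,u_i')$ of points of $\Zp$ in which the off-diagonal $u_i$ enumerate $D$
and the off-diagonal $u_i'$ enumerate $D'$. With the Euclidean norm, the
$1$-Wasserstein distance is
$$
W_1(D,D')=\inf_{\text{matchings}}\ \sum_i\Vert u_i-u_i'\Vert .
$$
For a function $f$, we write $\Vert f\Vert_\infty$ and $\Lip(f)$ for its
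supremum norm and its Lipschitz constant, both taken over its entire domain.

\subsection{Persistence Probabilities}

The persistence probability of a diagram $D_X$, the associated mean, and the
persistent entropy are
$$
p_X(u)=\frac{\ell_u}{\sum_{v\in D_X}\ell_v},
\qquad
\E_X[F]=\sum_{u\in D_X}p_X(u)F(u),
\qquad
H(p_X)=-\E_X[\log p_X].
$$

% ============================================================
\section{Induced Probabilities}
\label{sec:induced}
% ============================================================
\subsection{Similarity and Weighting}

We fix a scale $\tau>0$ and two functions:
\begin{enumerate}[label=(\textit{\roman*}),leftmargin=2em,itemsep=0.2em]
\item a similarity $k:\Zp\times\Zp\to[0,1]$ that is $L_0$-Lipschitz in each
argument;
\item a weight $g:[0,\infty)\to[0,M_g]$ that is $L_g$-Lipschitz and has
$g(0)=0$.
\end{enumerate}
We put $L_\phi=L_g+M_gL_0$. These assumptions cover the setting of
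\citet{yeom2026}. Their similarity is $L_0$-Lipschitz in its second argument
and, being a function of a metric, is symmetric, so it satisfies (\textit{i}).
Their monotonicity and decay conditions will not be used.

\subsection{The Construction of Yeom and Jung}

\begin{definition}[\citealp{yeom2026}]
\label{def:induced}
For diagrams $D_X,D_Y$ and $u\in\Zp$, let
$$
\delta_X^Y(u)
=
\sum_{v\in D_Y}g(\ell_v)k(u,v)-\sum_{v\in D_X}g(\ell_v)k(u,v),
\qquad
w_X^Y(u)=e^{-\delta_X^Y(u)^2/(2\tau^2)}.
$$
The \textbf{induced probability} gives mass $p_X^Y(u)=w_X^Y(u)p_X(u)$ to each
$u\in D_X$. It gives the remaining \textbf{unexplained mass}
$p_X^Y(\partial)=1-\E_X[w_X^Y]$ to an extra atom $\partial$.
\end{definition}

Only the values of $\delta_X^Y$ on $D_X$ enter $p_X^Y$. We define it on all of
$\Zp$ so that diagonal points need no special treatment. Our bounds involve
three numbers attached to the pair $(D_X,D_Y)$:
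\begin{equation}
\label{eq:constants}
T=\sum_{u\in D_X}\ell_u,
\qquad
G=\sum_{v\in D_X}g(\ell_v)+\sum_{v\in D_Y}g(\ell_v),
\qquad
B=\Vert\delta_X^Y\Vert_\infty .
\end{equation}
The function $\delta_X^Y$ is a linear combination of the functions
$k(\cdot,v)$, with coefficients whose absolute values sum to $G$. Hence
\begin{equation}
\label{eq:regularity}
B\leq G,
\qquad
\Lip(\delta_X^Y)\leq L_0G.
\end{equation}

% ============================================================
\section{Stability of Persistent Cross Entropy}
\label{sec:pce}
% ============================================================

\begin{definition}[\citealp{yeom2026}]
The \textbf{persistent cross entropy} and the \textbf{entropy excess} of the
pair $(D_X,D_Y)$ are
$$
H(p_X,p_X^Y)=-\E_X[\log p_X^Y],
\qquad
\Delta H_X^Y=H(p_X,p_X^Y)-H(p_X).
$$
\end{definition}

Taking logarithms in $p_X^Y=w_X^Yp_X$ gives the identity quoted in the
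introduction:
\begin{equation}
\label{eq:excess}
2\tau^2\,\Delta H_X^Y=\E_X\bigl[(\delta_X^Y)^2\bigr].
\end{equation}

For a second pair of diagrams $(D_{X'},D_{Y'})$, we write
$$
R_X=W_1(D_X,D_{X'}),
\qquad
R=W_1(D_X,D_{X'})+W_1(D_Y,D_{Y'}).
$$

\begin{theorem}
\label{thm:main}
Let $D_X,D_Y$ be diagrams, with $T,G,B$ as in~\eqref{eq:constants}. For all
diagrams $D_{X'},D_{Y'}$,
\begin{equation}
\label{eq:main}
2\tau^2\,\bigl|\Delta H_X^Y-\Delta H_{X'}^{Y'}\bigr|
\leq
\left(2BL_0G+\frac{B^2}{T}\right)R_X+L_\phi R\,(2B+L_\phi R).
\end{equation}
Consequently, for any radius $r>0$, every pair with $R\leq r$ satisfies
\begin{equation}
\label{eq:local}
\bigl|\Delta H_X^Y-\Delta H_{X'}^{Y'}\bigr|\leq C_{X,Y}\,R,
\qquad
C_{X,Y}=\frac{1}{2\tau^2}
\left(\frac{B^2}{T}+2B(L_0G+L_\phi)+L_\phi^2\,r\right).
\end{equation}
\end{theorem}
Appendix~\ref{app:main} contains the proof.

The constant $C_{X,Y}$ is independent of $D_{X'}$ and $D_{Y'}$, and
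$R=W_1(D_Y,D_{Y'})$ when $D_{X'}=D_X$. Thus~\eqref{eq:local} gives both
assertions of \citet[Theorem~3]{yeom2026}, on a neighborhood of any prescribed
radius. Their proof also supplies a specific constant for $r=T/2$, and
Appendix~\ref{app:constant} shows that our argument recovers it with a small
improvement.

We next collect the remaining stability statements. Parts (\textit{i}) and
(\textit{ii}) below comprise Theorems~1 and~2 of \citet{yeom2026}, with the
same constants. Part (\textit{iii}) is an addition that lets both diagrams
vary in the unexplained mass.

\begin{theorem}
\label{thm:further}
The following bounds hold for all diagrams $D_X,D_Y,D_{X'},D_{Y'}$.
\begin{enumerate}[label=(\textit{\roman*}),leftmargin=2em,itemsep=0.4em]
\item The unexplained mass and the entropy excess are at most quadratic in the
distance:
$$
0\leq p_X^Y(\partial)\leq\Delta H_X^Y
\leq\frac{L_\phi^2}{2\tau^2}\,W_1(D_X,D_Y)^2 .
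$$
\item In total variation, the induced probability is Lipschitz in the second
diagram:
$$
d_{\mathrm{TV}}(p_X^Y,p_X^{Y'})
\leq\frac{L_\phi}{\tau\sqrt e}\,W_1(D_Y,D_{Y'}).
$$
\item The unexplained mass is jointly stable:
$$
\bigl|p_X^Y(\partial)-p_{X'}^{Y'}(\partial)\bigr|
\leq
\left(\frac{L_0G}{\tau\sqrt e}+\frac1T\right)R_X
+\frac{L_\phi}{\tau\sqrt e}\,R .
$$
\end{enumerate}
\end{theorem}
Appendix~\ref{app:further} contains the proof.

% ============================================================
\section{Examples}
\label{sec:examples}
% ============================================================
Neither the term $B^2R_X/T$ nor the quadratic term can be dropped
from~\eqref{eq:main}. In both examples we take
$k(u,v)=e^{-\Vert u-v\Vert^2/2}$, $g(t)=t/(1+t)$, and $z=(0,1)$.

\subsection{Small total persistence}

Let $D_X=\{(0,\varepsilon)\}$, $D_{X'}=\{(1,\varepsilon)\}$, and
$D_Y=D_{Y'}=\{z\}$, with $0<\varepsilon\leq1$. Then $T=\varepsilon$ and
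$B\leq G\leq1$, and matching to the diagonal gives $R\leq2\varepsilon$.
By~\eqref{eq:excess},
$$
2\tau^2\bigl(\Delta H_X^Y-\Delta H_{X'}^{Y'}\bigr)
\longrightarrow\frac{e^{-1}-e^{-2}}{4}>0
\qquad\text{as }\varepsilon\to0 .
$$
The coefficient of $R_X$ must therefore grow at least like $1/T$ along this
family.

\subsection{Large perturbations}

Let $D_X=D_{X'}=D_Y=\{z\}$, and let $D_{Y'}$ consist of $n+1$ copies of $z$.
Then $R\leq n$ and $\Delta H_X^Y=0$, whereas
$2\tau^2\Delta H_{X'}^{Y'}=n^2/4$. So no bound linear in $R$ holds for all
perturbations of this fixed pair.

\subsection*{AI use statement}

This note, including its proofs, was written by Claude, an AI system.

% ============================================================
% Bibliography
% ============================================================
\begin{thebibliography}{10}

\bibitem[Adams et~al.(2017)]{adams2017}
H.~Adams, T.~Emerson, M.~Kirby, R.~Neville, C.~Peterson, P.~Shipman,
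S.~Chepushtanova, E.~Hanson, F.~Motta, and L.~Ziegelmeier.
Persistence images: A stable vector representation of persistent homology.
\emph{Journal of Machine Learning Research}, 18(8):1--35, 2017.
Statement numbers refer to arXiv:1507.06217.

\bibitem[Atienza et~al.(2020)]{atienza2020}
N.~Atienza, R.~Gonzalez-Diaz, and M.~Soriano-Trigueros.
On the stability of persistent entropy and new summary functions for
topological data analysis.
\emph{Pattern Recognition}, 107:107509, 2020.
Statement numbers refer to arXiv:1803.08304.

\bibitem[Chintakunta et~al.(2015)]{chintakunta2015}
H.~Chintakunta, T.~Gentimis, R.~Gonzalez-Diaz, M.-J.~Jimenez, and H.~Krim.
An entropy-based persistence barcode.
\emph{Pattern Recognition}, 48(2):391--401, 2015.

\bibitem[Cohen-Steiner et~al.(2007)]{cohen2007}
D.~Cohen-Steiner, H.~Edelsbrunner, and J.~Harer.
Stability of persistence diagrams.
\emph{Discrete \& Computational Geometry}, 37:103--120, 2007.

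\bibitem[Del~Moral(2004)]{delmoral2004}
P.~Del~Moral.
\emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems
with Applications}. Springer, 2004.

\bibitem[Divol and Polonik(2019)]{divol2019}
V.~Divol and W.~Polonik.
On the choice of weight functions for linear representations of persistence
diagrams.
\emph{Journal of Applied and Computational Topology}, 3:249--283, 2019.
Statement numbers refer to arXiv:1807.03678.

\bibitem[Edelsbrunner et~al.(2002)]{edelsbrunner2002}
H.~Edelsbrunner, D.~Letscher, and A.~Zomorodian.
Topological persistence and simplification.
\emph{Discrete \& Computational Geometry}, 28:511--533, 2002.

\bibitem[Kim and Lee(2026)]{kim2026}
K.~Kim and H.~Lee.
Topological causal effects. arXiv:2603.02289, 2026.

\bibitem[Souto and Diamantis(2026)]{souto2026}
H.~G.~Souto and I.~Diamantis.
Uncertainty quantification for topological treatment effects.
arXiv:2610.41593, 2026.

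\bibitem[Yeom and Jung(2026)]{yeom2026}
S.~Yeom and J.-H.~Jung.
Persistent cross entropy. arXiv:2608.24549, 2026.

\end{thebibliography}

% ============================================================
% Appendix
% ============================================================
\appendix

\section{Proof of Joint Stability}

\subsection{Matching lemma}
\label{app:lemma}

\begin{lemma}
\label{lem:matching}
Let $a:[0,\infty)\to[0,\infty)$ be Lipschitz with $a(0)=0$, and let
$f:\Zp\to\mathbb{R}$ be bounded and Lipschitz. For all diagrams $D,D'$,
$$
\Bigl|\sum_{u\in D}a(\ell_u)f(u)-\sum_{u\in D'}a(\ell_u)f(u)\Bigr|
\leq
\Bigl(\Lip(f)\max_{u\in D}a(\ell_u)+\Lip(a)\Vert f\Vert_\infty\Bigr)
W_1(D,D').
$$
\end{lemma}

\begin{proof}
Take any matching $(u_i,u_i')$. Diagonal points have weight $a(0)=0$, so the
difference of the two sums equals
$$
\sum_i\Bigl[
a(\ell_{u_i})\bigl(f(u_i)-f(u_i')\bigr)
+\bigl(a(\ell_{u_i})-a(\ell_{u_i'})\bigr)f(u_i')
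\Bigr].
$$
Since $|\ell_{u_i}-\ell_{u_i'}|\leq\Vert u_i-u_i'\Vert$, the $i$th term has
absolute value at most the stated constant times $\Vert u_i-u_i'\Vert$. Sum
over $i$ and take the infimum over matchings.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Write $\delta=\delta_X^Y$ and $\delta'=\delta_{X'}^{Y'}$.
By~\eqref{eq:excess},
\begin{equation}
\label{eq:split}
2\tau^2\,\bigl|\Delta H_X^Y-\Delta H_{X'}^{Y'}\bigr|
\leq
\bigl|\E_X[\delta^2]-\E_{X'}[\delta^2]\bigr|
+\bigl\Vert\delta^2-(\delta')^2\bigr\Vert_\infty .
\end{equation}
We apply Lemma~\ref{lem:matching} to each term.

\medskip
\noindent\textit{The first term.}
Let $F:\Zp\to[0,M]$ be Lipschitz, and take $a(t)=t$ and $f=F-\E_{X'}[F]$. The
sum over $D_{X'}$ is zero, and the sum over $D_X$ is
$T(\E_X[F]-\E_{X'}[F])$. Moreover, $\Vert f\Vert_\infty\leq M$ and
$\max_{u\in D_X}\ell_u\leq T$. Dividing the lemma by $T$ gives
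\begin{equation}
\label{eq:mean}
\bigl|\E_X[F]-\E_{X'}[F]\bigr|\leq\left(\Lip(F)+\frac MT\right)R_X .
\end{equation}
For $F=\delta^2$ we can take $M=B^2$, and
$\Lip(F)\leq2B\Lip(\delta)\leq2BL_0G$ by~\eqref{eq:regularity}. This yields
the first term of~\eqref{eq:main}.

\medskip
\noindent\textit{The second term.}
For $u\in\Zp$, take $a=g$ and $f=k(u,\cdot)$. The constant in the lemma is at
most $L_0M_g+L_g=L_\phi$. Applied to each of the two sums defining
$\delta(u)$, the lemma gives
\begin{equation}
\label{eq:delta}
\Vert\delta-\delta'\Vert_\infty\leq L_\phi R .
\end{equation}
Therefore
\begin{equation}
\label{eq:squares}
\bigl\Vert\delta^2-(\delta')^2\bigr\Vert_\infty
\leq L_\phi R\,\Vert\delta+\delta'\Vert_\infty
\leq L_\phi R\,(2B+L_\phi R).
\end{equation}
This proves~\eqref{eq:main}, and~\eqref{eq:local} follows from
$R_X\leq R\leq r$. \qed

\section{Further Consequences}

\subsection{Proof of Theorem~\ref{thm:further}}
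\label{app:further}

\noindent\textit{Proof of (i).}
Averaging $0\leq1-e^{-t}\leq t$ at $t=\delta_X^Y(u)^2/(2\tau^2)$ gives the
first two inequalities. For the last, apply~\eqref{eq:main} with unperturbed
pair $(D_X,D_X)$ and perturbed pair $(D_X,D_Y)$. Since $\delta_X^X=0$, we have
$B=0$ and $\Delta H_X^X=0$, while $R=W_1(D_X,D_Y)$.

\medskip
\noindent\textit{Proof of (ii).}
Here we follow \citet{yeom2026}. The derivative of
$t\mapsto e^{-t^2/(2\tau^2)}$ has absolute value at most $1/(\tau\sqrt e)$,
so~\eqref{eq:delta} gives
\begin{equation}
\label{eq:w}
\Vert w_X^Y-w_{X'}^{Y'}\Vert_\infty\leq\frac{L_\phi}{\tau\sqrt e}\,R .
\end{equation}
The claim follows on taking $D_{X'}=D_X$, because
$$
d_{\mathrm{TV}}(p_X^Y,p_X^{Y'})
=
\tfrac12\,\E_X\bigl[|w_X^Y-w_X^{Y'}|\bigr]
+\tfrac12\,\bigl|\E_X[w_X^Y-w_X^{Y'}]\bigr|
\leq\Vert w_X^Y-w_X^{Y'}\Vert_\infty .
$$

\medskip
\noindent\textit{Proof of (iii).}
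By Definition~\ref{def:induced},
$$
\bigl|p_X^Y(\partial)-p_{X'}^{Y'}(\partial)\bigr|
\leq
\bigl|\E_X[w_X^Y]-\E_{X'}[w_X^Y]\bigr|
+\Vert w_X^Y-w_{X'}^{Y'}\Vert_\infty .
$$
Bound the first term by~\eqref{eq:mean}, with $F=w_X^Y$, $M=1$, and
$\Lip(F)\leq L_0G/(\tau\sqrt e)$. Bound the second by~\eqref{eq:w}. \qed

\subsection{Comparison with the original constant}
\label{app:constant}

On the neighborhood $R\leq T/2$, \citet{yeom2026} obtain the constant
$$
\frac1{\tau^2}
\left(\frac{2\overline G^{\,2}}{T}+\overline G\,(L_\phi+L_0\overline G)\right),
\qquad
\overline G=G+\frac{L_gT}{2}.
$$
Let $G'$ be the analogue of $G$ for $(D_{X'},D_{Y'})$.
Lemma~\ref{lem:matching} with $a=g$ and $f=1$ gives
$G'\leq G+L_gR\leq\overline G$ on this neighborhood.
By~\eqref{eq:regularity}, we may then use
$\Vert\delta+\delta'\Vert_\infty\leq G+G'\leq2\overline G$
in~\eqref{eq:squares}. Since $B\leq G\leq\overline G$, the proof of
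Theorem~\ref{thm:main} gives
$$
\bigl|\Delta H_X^Y-\Delta H_{X'}^{Y'}\bigr|
\leq
\frac1{\tau^2}
\left(\frac{\overline G^{\,2}}{2T}+\overline G\,(L_\phi+L_0\overline G)\right)R .
$$
This is their bound with the first term divided by four.

\end{document}
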